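# What Does It Cost to Be Fair to Late Bloomers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denrell and Le Mens showed that even rational learners can be biased against alternatives whose payoffs start low and then rise. We ask what it costs to remove this bias. In their one-armed bandit task with $n+1$ periods, call a policy *order-blind* if rearranging the first $n$ mean payoffs never changes the probability that the unknown alternative is kept to the end. A rule that gives up at the $k$th very low payoff is order-blind, although it can select early. Suppose that payoffs are normal with unit variance, and that a good alternative, whose means exceed those of an always poor alternative by bounded amounts, must be kept with probability tending to one. We show that such a "strikes" rule wastes asymptotically the fewest periods on the poor alternative. This holds among all order-blind policies, and among all unbiased policies that never punish a higher payoff. For a constant gap $\Delta>0$ the least waste is $(1+o(1))\,n\exp(-\Delta\sqrt{2\log n}+\Delta^2/2)$, whereas a biased learner needs only $O(\log n)$ periods. If arbitrary policies with vanishing bias are allowed, and every alternative that is always at least $\Delta$ better must be kept, the least waste is $n\exp(-\Theta((\log n)^{3/4}))$. We also solve the case of binary payoffs.

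## 1. Introduction

A firm puts its recruits on probation and dismisses those whose average performance is low. One day the manager learns that this practice treats two equally productive people differently. The one whose bad months come first is dismissed, and the one whose bad months come last is kept. The manager decides that the order of good and bad months should no longer matter. Must the firm now keep every hopeless recruit until retirement?

The manager's discovery is a version of the competency trap (Levitt and March, 1988; Denrell and March, 2001). Denrell and Le Mens (2020) proved that it arises for cutoff policies based on the average payoff, however much they explore, provided that some cutoff applies before the final one. They also proved that it arises for the optimal policy in a three-period task in which the increasing and decreasing alternatives have the same means in different orders. They regard the bias as an injustice, and state that the only remedy is to abolish all cutoffs before the last period (their Section 9.1). They do not ask what the cheapest remedy is.

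This paper answers that question. We measure cost by *waste*, the expected number of periods spent on an alternative that is always poor. The horizon is $n+1$, and good alternatives must be kept with high probability.

If all payoff profiles with the same total must be treated alike, Denrell and Le Mens are essentially right: nearly the whole horizon is wasted. If only the order of the means must be irrelevant, early selection is possible. The manager can count very bad months and dismiss at a fixed number of them.

Our main result is that this simple rule is asymptotically the best one. For normal payoffs and bounded means we give a formula for the least waste, for any learning curve lying above the poor alternative. It applies to all order-blind policies and to all unbiased policies that never punish a higher payoff. When the curve stays a fixed distance above the poor alternative, the waste is a vanishing share of the horizon. Yet it exceeds $n^{1-\epsilon}$ for every $\epsilon>0$, while a probation period wastes only $O(\log n)$.

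Policies that tolerate a tiny bias and sometimes punish higher payoffs can do better. But if they must keep every alternative that is uniformly better than the poor one by a fixed margin, they too waste $n^{1-o(1)}$ periods.

Several scholars have studied related notions of fairness. Arsenis and Kleinberg (2022) require that hiring be independent of the order in which different candidates arrive, and Anbarcı, Sun and Ünver (2021) study order independence in penalty shootouts. Joseph et al. (2016) study the cost of never favoring a worse arm in a bandit with fixed means. Our requirement concerns the order of the unobserved means of a single alternative. Strikes rules themselves are the curtailed tests of sequential analysis (see Eisenberg and Ghosh, 1980). To our knowledge, neither their optimality in this problem nor the cost of removing the bias has been established before. The statistical techniques that we borrow are credited where they are used.

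Section 2 describes the task, and Section 3 shows that early selection need not create a bias. Section 4 contains the main result. Section 5 considers arbitrary policies and Section 6 binary payoffs. Sections 7 to 9 discuss limits and implications. The longer proofs are in the appendices.

## 2. Task

There are $T=n+1$ periods, and we write $L=\log n$. In each period the learner chooses either a known alternative, which pays zero, or an unknown alternative. The $i$th trial of the unknown alternative pays $X_i=u_i+z_i$, where the $z_i$ are independent standard normal variables. We write $\varphi$ and $\Phi$ for their density and distribution function.

A policy may be randomized and may depend on $n$ and on any prior beliefs. Once the unknown alternative is abandoned, it is not chosen again. (Section 7 relaxes this.) Let $\tau\in\{0,\dots,T\}$ be the number of times it is chosen, and let $\psi_t(x_1,\dots,x_t)$ be the probability that $\tau>t$ when the first $t$ trials would pay $x_1,\dots,x_t$. Then $\psi_0\ge\psi_1\ge\dots\ge\psi_n$.

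The *retention probability* of the profile $u=(u_1,\dots,u_n)$ is the probability that the unknown alternative is chosen in the last period:
$$R(u)=E\,\psi_n(X_1,\dots,X_n).$$

The *always poor* type has the same mean $c<0$ in every trial. Let $S_t$ be the probability that $\tau>t$ for this type. The *waste* of the policy is the expectation of $\tau$ for this type,
$$W=S_0+S_1+\dots+S_n .$$

It remains to define fairness. Let $u^\uparrow$ be the nondecreasing rearrangement of $u$. This is the late bloomer with the same means as $u$.

**Definition 1.** *The* bias *of a policy is $\beta=\sup_u\,[R(u)-R(u^\uparrow)]$, which lies in $[0,1]$. A policy is* order-blind *if $R(u)$ is unchanged by every rearrangement of $u$.*

An order-blind policy has $\beta=0$, but $\beta=0$ also permits favoring late bloomers. If $u$ and $u^\uparrow$ are given the same last-period mean, a positive value of $R(u)-R(u^\uparrow)$ is a strong bias in the sense of Denrell and Le Mens.

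**Definition 2.** *A policy is* monotone *if $\psi_n$ is nondecreasing in each payoff.*

Cutoff policies based on the running average are monotone.

A learner could be order-blind merely by abandoning everything just before the last period. We therefore always ask, in addition, that good alternatives be retained.

## 3. Early Cutoffs Do Not Always Generate a Bias

Consider first the most demanding notion of fairness, under which only the total of the means may matter.

**Proposition 1.** *If $R(u)$ depends only on $u_1+\dots+u_n$, then $W\ge nR(u)$ for every $u$.*

To see this, let $v$ have the same total as $u$, with its first $n-1$ entries equal to $c$. Then $R(u)=R(v)\le S_{n-1}$, and $W\ge nS_{n-1}$.

Order-blindness is different. Take the three-period example in Section 6 of Denrell and Le Mens. The first two means are $(-1,2)$ for the increasing type, $(2,-1)$ for the decreasing type, and $(-2,-2)$ for the poor type. They report that the optimal policy retains the first two types 86.5% and 98.3% of the time.

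Suppose instead that the learner gives up at the first payoff below $-2$. Both types are then retained with probability $\Phi(1)\Phi(4)\approx 84.1\%$. Yet the poor type is abandoned after a single trial half of the time.

**Definition 3.** *A* strikes rule *calls each payoff below a fixed threshold a strike. It chooses the unknown alternative until the $k$th strike occurs.*

Such a rule retains an alternative exactly when fewer than $k$ of its first $n$ payoffs would be strikes. It is therefore order-blind and monotone. If a trial of the poor type is a strike with probability $\sigma$, then $\tau$ is at most the waiting time for $k$ strikes, so
$$W\le k/\sigma. \tag{1}$$

## 4. Counting Strikes Is Asymptotically the Cheapest Way to Be Fair

### 4.1. Model setup.

Fix $K>0$ and let $n>e^{K^2/2}$. Consider a good type with $c\le u_i\le c+K$ for all $i$. Define $y>0$ and $M(u)$ by
$$\sum_{i=1}^n e^{-(y+u_i-c)^2/2}=1,\qquad M(u)=e^{y^2/2}. \tag{2}$$
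The sum exceeds one at $y=0$ and decreases strictly to zero, so $y$ is unique. Bounding each term gives
$$\sqrt{2L}-K\le y\le\sqrt{2L}. \tag{3}$$
Hence $M(u)\ge n\,e^{-K\sqrt{2L}}$.

If $u_i=c+\Delta$ in every period, then $y=\sqrt{2L}-\Delta$ and
$$M(u)=n\exp\!\left(-\Delta\sqrt{2\log n}+\Delta^2/2\right). \tag{4}$$
If instead $u_i\ge c+\Delta$ for all $i$, then (4) is an upper bound on $M(u)$.

### 4.2. The least possible waste.

**Theorem 1.** *Suppose that $c\le u_i\le c+K$ for all $i$ and that $n>e^{K^2/2}$. Let $M=M(u)$.*

*(1) Every policy that is order-blind or monotone satisfies*
$$W\ \ge\ \Big(R(u)-\beta-\frac{1}{\sqrt{4\pi\log M}}\Big)\,M .$$

*(2) For all $n$ larger than a constant depending only on $K$, there is a strikes rule with $W\le(1+o(1))M$ and $R(u)\ge1-n^{-2}$. The same rule has $R(v)\ge 1-n^{-2}$ for every $v\in[c,c+K]^n$ with $M(v)\le M$. The $o(1)$ term depends only on $K$ and $n$.*

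### 4.3. Comment.

Why is fairness so expensive? A long good career contains many bad days. Among $n$ payoffs of the good type, one can pick out about $M$ that look like $M$ ordinary payoffs of the poor type. An order-blind learner who keeps the good type must also keep it when those $M$ payoffs come first. But until they have passed, the learner cannot tell this career from that of the poor type.

The limit on $M$ comes from the lower tail. The worst of $M$ poor payoffs is about $c-y$. Equation (2) says, up to a logarithmic factor, that the good type falls this low about once in its career. A longer run of poor payoffs would contain outcomes that the good type almost never produces. The rule in part (2) places its threshold just above $c-y$ and looks for exactly this evidence.

### 4.4. The price in payoffs.

Waste translates directly into lost payoff. Suppose the unknown alternative is always poor with a fixed probability $\alpha\in(0,1)$, and otherwise is one of finitely many good types. Fix $b>c$, and suppose that each good type has

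- all $T$ means in $[b,c+K]$, and
- $u_t+\dots+u_T\ge0$ for every $t$, so that it is always worth continuing with.

*Regret* is the expected loss in total payoff relative to a learner who is told the type. Let $M^*$ be the largest $M(u)$ among the good types.

**Corollary 1.** *In this setting, consider policies that retain every good type with probability at least $1-n^{-2}$. For fixed $\bar\beta\in[0,1)$, the least regret among monotone policies with bias at most $\bar\beta$ is*
$$(1-\bar\beta+o(1))\,\alpha|c|\,M^* .$$
*Among order-blind policies it is $(1+o(1))\,\alpha|c|\,M^*$. With no restriction on the bias it is $O(\log n)$.*

Thus tolerating a little bias saves little. To first order, each percentage point of bias costs the same amount to remove.

## 5. Even Arbitrary Policies Cannot Make Fairness Cheap

The lower bound in Theorem 1 leaves out policies that are only approximately order-blind and that sometimes punish a higher payoff. It turns out that these can do better, but not by a power of $n$.

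Fix $b>c$ and put $\Delta=b-c$. Let
$$\rho=\inf\{R(u): u_i\ge b\text{ for all }i\}$$
be the retention probability guaranteed to alternatives whose means never fall below $b$.

**Theorem 2.** *The following hold for all $n$ larger than a constant depending only on $\Delta$.*

*(1) Every policy satisfies*
$$W\ \ge\ (\rho-\beta-o(1))\;n\exp\!\big(-2\sqrt\Delta\,(\log n)^{3/4}\big),$$
*where the $o(1)$ term depends only on $n$.*

*(2) Let $\eta=2\exp(-n^{1/3}/2)$. There is a policy for which $\rho\ge1-\eta$, no rearrangement of any profile changes $R$ by more than $\eta$, and*
$$W\ \le\ n\exp\!\big(-\tfrac12\sqrt\Delta\,(\log n)^{3/4}\big).$$

Part (1) assumes neither optimality nor any particular form of policy. It implies that if $\rho\to1$ and $W\le n^{1-\epsilon}$ for some fixed $\epsilon>0$, then $\beta\to1$. Such a learner almost surely keeps some profile, and almost surely rejects the late bloomer with exactly the same means.

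Part (2) should be compared with (4). A bias far too small to observe lowers the waste by an unbounded factor. The policy replaces strikes with demerit points, and some payoffs earn negative points. The expected number of points is nonnegative whatever the mean is, so a large early total is very unlikely to be erased later. By Theorem 1, this policy cannot be monotone when $n$ is large.

## 6. Binomial Payoffs

Now let each trial independently succeed or fail. The poor type succeeds with probability $q\in(0,1)$. Profiles are vectors of success probabilities, and $R$, $\beta$ and $W$ are defined as before.

**Theorem 3.** *Suppose $n\ge2$ and $q\le p_i\le1$ for all $i$. Let*
$$M=\sum_{i=1}^n\frac{1-p_i}{1-q}.$$
*Every policy satisfies $W\ge(R(p)-\beta)M$. A strikes rule that counts failures has $R(p)\ge1-n^{-2}$ and*
$$W\le M+\frac{1+\sqrt{n\log n}}{1-q}.$$

Suppose, much as in Section 7 of Denrell and Le Mens, that the good type improves linearly from 0.51 to 0.9 and that $q=0.1$. Then $M\approx0.33\,n$. An unbiased learner who reliably keeps the good type must spend about a third of a long horizon on an alternative that fails nine times out of ten. The waste is linear here because no single outcome is strong evidence against the good type.

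## 7. Caveat

We assumed that abandonment is permanent. If the learner may return, the lower bounds in Theorems 1 to 3 still hold once the retention probability of the poor type is subtracted from $R(u)$, $\rho$ and $R(p)$. Appendix A explains why.

Theorem 2(1) does depend on protecting all profiles above $b$. If only the constant profile $b$ must be kept, a policy with bias at most $2n^{-2}$ can achieve waste $O(\sqrt{n\log n})$. That policy also gives demerits to alternatives that are better than $b$ (see Appendix B).

The results for normal payoffs are sharp only for long horizons, and their error terms decrease slowly. We have not determined the constant in the exponent of Theorem 2, beyond placing it between $\tfrac12\sqrt\Delta$ and $2\sqrt\Delta$.

## 8. Beauty, Justice, and Truth

### 8.1. Beauty.

With normal payoffs and a constant mean, the average is a sufficient statistic. It is thus surprising that an asymptotically best fair policy ignores the average and attends only to rare disasters. The reason is that a low average can be offset later, while a strike stays on the record.

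### 8.2. Justice.

Equal treatment of early and late bloomers does not require abolishing early selection. It does require that a record which ends a career at its start would also end it later. An organization that wants to keep good people must then forgive, in newcomers, every run of outcomes that it expects to forgive in a good employee over a whole career.

### 8.3. Truth.

The model suggests where such fairness is affordable. It should be cheaper where poor performers produce outcomes that good performers almost never do, and more expensive where performance is recorded only as success or failure. Whether organizations behave accordingly is an empirical question.

## 9. Conclusion

The manager in our story need not keep every hopeless recruit until retirement. Counting very bad months removes the effect of order and, under the conditions of Theorem 1, is asymptotically the cheapest way to do so. But the saving is limited. A probation period logarithmic in the length of a career must be replaced by one that grows almost as fast as the career itself.

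## Appendix A: Proofs of Theorem 1 and Corollary 1

**Two facts used in all three theorems.** Suppose the first $j\le n$ payoffs are independent draws from the poor type. Since $\psi_n\le\psi_j$, whatever the other payoffs are,
$$E\,\psi_n\le S_j. \tag{5}$$
If a profile $v$ has no entry below the poor level and $j$ entries equal to it, then $v^\uparrow$ begins with those $j$ entries. Hence
$$R(v)\le R(v^\uparrow)+\beta\le S_j+\beta. \tag{6}$$

**Lemma 1.** *If $N$ is a sum of $n$ independent zero–one variables and $EN=m$, then $W\ge m\,E[S_N]$.*

*Proof.* We may assume $m>0$. Because $S_t$ is nonincreasing, $S_N\le W/(N+1)$. By independence, $E s^N\le e^{-m(1-s)}$ for $0\le s\le 1$. Therefore
$$E\frac1{N+1}=\int_0^1Es^N\,ds\le\frac1m. \qquad\blacksquare$$

The lower bounds in Theorems 1 to 3 use permanent abandonment only through (5). If the learner may return, let $\psi_n$ be the probability of choosing the unknown alternative in period $T$, given what its first $n$ trials would pay. Couple the run in (5) with a run on the poor type that shares its first $j$ payoffs and its randomization. The two runs coincide unless the latter makes more than $j$ trials. So (5) holds with the retention probability of the poor type added on the right, which gives the first claim of Section 7.

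**Proof of Theorem 1(1).** We write each good payoff, approximately, as a mixture with a poor component. Decompositions of this kind are used in mixture proportion estimation (Blanchard, Lee and Scott, 2010) and in the analysis of shuffling (Balle et al., 2019).

Measure payoffs relative to $c$. The poor density is then $\varphi$, and the $i$th good density is $f_i(x)=\varphi(x-d_i)$, where $d_i=u_i-c\ge0$. Fix $\kappa>0$ and put
$$\xi=\frac{\Phi(-\kappa/2)}{\Phi(\kappa/2)},\qquad \epsilon_i=(1-\xi)\,e^{-d_iy-d_i^2/2}.$$
By (2), $\sum_i\epsilon_i=(1-\xi)M$.

*Step 1: the mixture.* For $x\ge-y$ we have $f_i(x)/\varphi(x)=e^{d_ix-d_i^2/2}\ge e^{-d_iy-d_i^2/2}$. So $a_i(x)=\epsilon_i\varphi(x)\mathbf 1\{x\ge-y\}$ is at most $(1-\xi)f_i(x)$. Define the probability density
$$h_i=\frac{f_i-a_i}{1-\epsilon_i\Phi(y)}.$$
The numerator lies between $\xi f_i$ and $f_i$, so its integral, the denominator, lies between $\xi$ and $1$. Thus
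$$\xi f_i\le h_i\le f_i/\xi. \tag{7}$$

Mark each period $i$ independently with probability $\epsilon_i$, and let $N$ be the number of marks. Given the marks, draw the $\tilde X_i$ independently, from $\varphi$ in marked periods and from $h_i$ in the others. Then the $\tilde X_i$ are independent, with densities $\tilde f_i=\epsilon_i\varphi+(1-\epsilon_i)h_i$.

Since $(1-\epsilon_i)h_i\le f_i-a_i$, we have $\tilde f_i-f_i\le\epsilon_i\varphi\,\mathbf 1\{x<-y\}$. The total variation distance between $\tilde f_i$ and $f_i$ is therefore at most $\epsilon_i\Phi(-y)$. Summing over $i$, and using $\Phi(-y)\le\varphi(y)/y$,
$$R(u)\le E\psi_n(\tilde X)+M\Phi(-y)\le E\psi_n(\tilde X)+\frac1{\sqrt{4\pi\log M}}. \tag{8}$$

*Step 2: order-blind policies.* Fix a permutation of the coordinates. The difference between $\psi_n$ and its permuted version is bounded, and has expectation zero under every profile. By completeness of the normal location family, it is zero almost everywhere.

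Given the marks, $\tilde X$ has a density. We may therefore move the marked coordinates to the front without changing the expectation of $\psi_n$. By (5), $E\psi_n(\tilde X)\le E[S_N]$.

*Step 3: monotone policies.* We claim that $h_i$ is stochastically dominated by the normal distribution with mean $d_i+\kappa$ and unit variance. Because $\Phi$ is log-concave, $\Phi(z-\kappa)/\Phi(z)$ increases in $z$. It equals $\xi$ at $z=\kappa/2$, so
$$\Phi(z-\kappa)\le\xi\,\Phi(z)\quad\text{for }z\le\kappa/2. \tag{9}$$
Let $F$ be the distribution function of $h_i$.

- For $z\le\kappa/2$, (7) and (9) give $F(d_i+z)\ge\xi\Phi(z)\ge\Phi(z-\kappa)$.
- For $z\ge\kappa/2$, (7) and (9) applied at $\kappa-z$ give $1-F(d_i+z)\le\Phi(-z)/\xi\le\Phi(\kappa-z)$.

In both cases $F(d_i+z)\ge\Phi(z-\kappa)$, which proves the claim.

Given the marks, let $v$ be the profile that equals $c$ in marked periods and $u_i+\kappa$ in the others. By monotonicity, the conditional expectation of $\psi_n(\tilde X)$ is at most $R(v)$. By (6), $E\psi_n(\tilde X)\le E[S_N]+\beta$.

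*Step 4: conclusion.* In either case, (8) and Lemma 1 give
$$W\ge(1-\xi)\,M\Big(R(u)-\beta-\frac1{\sqrt{4\pi\log M}}\Big).$$
Letting $\kappa\to\infty$ sends $\xi$ to zero and completes the proof. $\blacksquare$

The argument does not rest on extreme profiles. With $\kappa=4$, Step 3 uses only means in $[c,c+K+4]$, and already $1-\xi>0.97$.

**Proof of Theorem 1(2).** Put
$$\delta=L^{-1/4},\quad s=y-\delta,\quad \sigma=\Phi(-s),\quad \mu=\sigma e^{K\delta}M,\quad k=\lceil\mu+\mu^{2/3}\rceil .$$
Call a payoff below $c-s$ a strike, and give up at the $k$th strike.

By (3), $s>0$ for large $n$. The standard bound $\Phi(-s)\ge s\varphi(s)/(1+s^2)$ gives
$$\mu\ge\frac{s}{(1+s^2)\sqrt{2\pi}}\;e^{y\delta-\delta^2/2}\ge e^{L^{1/4}}$$
for large $n$, because $y\delta=(\sqrt2+o(1))L^{1/4}$. Hence $k=(1+o(1))\mu$. By (1),
$$W\le k/\sigma=(1+o(1))e^{K\delta}M=(1+o(1))M.$$

Now let $v\in[c,c+K]^n$ have $M(v)\le M$, and put $d_i=v_i-c$. The root of (2) for $v$ is at most $y$, so $\sum_ie^{-(y+d_i)^2/2}\le1$. For $x\le-s$ we have $\varphi(x-d_i)/\varphi(x)\le e^{-d_is-d_i^2/2}$. The expected number of strikes in $n$ trials is therefore at most
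$$\sigma\sum_ie^{-d_is-d_i^2/2}\le\sigma e^{K\delta}\sum_ie^{-d_iy-d_i^2/2}\le\sigma e^{K\delta}M=\mu .$$

Chernoff's bound states that a sum of independent zero–one variables with mean at most $\mu$ reaches $(1+\gamma)\mu$ with probability at most $e^{-\gamma^2\mu/3}$, for $0<\gamma\le1$. With $\gamma=\mu^{-1/3}$ we obtain $1-R(v)\le\exp(-\mu^{1/3}/3)$. This is below $n^{-2}$ for large $n$. $\blacksquare$

**Proof of Corollary 1.** The event $\tau\ge i$ is independent of $z_i$. Regret therefore equals $\alpha|c|W$ plus the prior-weighted sum, over good types, of $E\sum_{i>\tau}u_i$. This second term is nonnegative by assumption. It is $O(1/n)$, since the means are bounded and $\tau<T$ has probability at most $n^{-2}$. The lower bounds now follow from Theorem 1(1), applied to a type that attains $M^*$.

For the upper bounds, the strikes rule of Theorem 1(2) for that type retains all good types as required. It has waste at most $(1+o(1))M^*$.

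Consider also a probation policy. It makes $t_0=\lceil16L/(b-c)^2\rceil$ trials, and continues to the end if and only if their average is at least $(b+c)/2$. For each type, it errs with probability at most $e^{-t_0(b-c)^2/8}\le n^{-2}$. Its waste is thus at most $t_0+Tn^{-2}=O(\log n)$.

Finally, use the probation policy with probability $\bar\beta$ and the strikes rule otherwise. This policy is monotone, has bias at most $\bar\beta$, and has waste at most $(1-\bar\beta+o(1))M^*$. $\blacksquare$

## Appendix B: Proof of Theorem 2

**Proof of Theorem 2(1).** We use the method of matching moments (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011), with weights from Chebyshev extrapolation (Hoel and Levine, 1964). Carpentier et al. (2021) use Chebyshev polynomials in a related one-sided problem, and Brennan, Vinayak and Jamieson (2020) study how to count the means that lie beyond a threshold.

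*Step 1: extrapolation.* Put $a=\sqrt L/7$ and $D=\lceil L/2\rceil$. Measure means and payoffs relative to $b+a$. The poor mean becomes $t_*=-a-\Delta$, and every point of $[-a,a]$ corresponds to a mean of at least $b$.

For $j=0,\dots,D$, let
$$t_j=a\cos(j\pi/D),\qquad w_j=\prod_{l\ne j}\frac{t_*-t_l}{t_j-t_l}.$$
By Lagrange interpolation,
$$\sum_jw_j\,t_j^k=t_*^k\qquad(k=0,\dots,D). \tag{10}$$
The $w_j$ alternate in sign, and the Chebyshev polynomial $C_D$ satisfies $C_D(t_j/a)=(-1)^j$. Hence
$$V:=\sum_j|w_j|=|C_D(t_*/a)|=\cosh\!\big(D\operatorname{arccosh}(1+\Delta/a)\big)\le e^{D\sqrt{2\Delta/a}},$$
where we used $\cosh x\ge1+x^2/2$. The exponent is $(\sqrt{7/2}+o(1))\sqrt\Delta\,L^{3/4}$. So for large $n$,
$$\epsilon:=\frac1{V+1}\ge\exp\!\big(-2\sqrt\Delta\,L^{3/4}\big).$$

*Step 2: two distributions of means.* Write $w_j^\pm$ for the positive and negative parts of $w_j$, and $\delta_t$ for a unit mass at $t$. By (10) with $k=0$, $\sum_jw_j^+=1+\sum_jw_j^-=(V+1)/2$. Therefore
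$$\nu_0=\tfrac12\delta_0+\epsilon\sum_jw_j^+\delta_{t_j},\qquad \nu_1=\tfrac12\delta_0+\epsilon\,\delta_{t_*}+\epsilon\sum_jw_j^-\delta_{t_j}$$
are probability distributions.

Let $\gamma_k$ be the difference between their $k$th moments. By (10), $\gamma_k=0$ for $k\le D$. For all $k$, $|\gamma_k|\le\epsilon(1+V)r^k=r^k$, where $r=a+\Delta$.

*Step 3: their payoffs cannot be told apart.* Let $m_0$ and $m_1$ be the payoff densities when the mean is drawn from $\nu_0$ and from $\nu_1$. We have $m_0\ge\varphi/2$ and $\int\varphi(x-s)\varphi(x-t)/\varphi(x)\,dx=e^{st}$. Hence
$$\chi^2:=\int\frac{(m_1-m_0)^2}{m_0}\le2\sum_{k>D}\frac{\gamma_k^2}{k!}\le2\sum_{k>D}\Big(\frac{e\,r^2}{k}\Big)^k .$$
Since $er^2/D\to2e/49<1/8$, for large $n$ we get $\chi^2\le8^{-D}\le n^{-(\log8)/2}=o(1/n)$.

The chi-square divergence between the $n$-fold products is $(1+\chi^2)^n-1=o(1)$. Their total variation distance is therefore also $o(1)$.

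*Step 4: conclusion.* Draw the entries of a profile independently from $\nu_0$. All of them are at least $b$, so the expected retention probability is at least $\rho$. By Step 3, it is at least $\rho-o(1)$ if the entries are drawn from $\nu_1$ instead.

In the latter case no entry is below $c$, and the number $N$ of entries equal to $c$ is binomial with mean $n\epsilon$. By (6), $E[S_N]\ge\rho-\beta-o(1)$. Lemma 1 completes the proof. $\blacksquare$

For part (2) we first analyze a general system of demerit points.

**Lemma 2.** *Let $g$ be measurable with $|g|\le B$. Suppose that $G(\theta)=E\,g(\theta+z_1)$ is nonnegative for all $\theta$, and that $G(c)>0$. Fix $h>0$, and put $Z_t=\sum_{i\le t}g(X_i)$ and $\eta=2\exp(-h^2/(2nB^2))$. Choose the unknown alternative until $Z_t>4h$, and also abandon it after trial $n$ if $Z_n>2h$. Then:*

*(i) no rearrangement of a profile changes $R$ by more than $\eta$;*

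*(ii) $R(u)\ge1-\eta$ whenever $\sum_iG(u_i)\le h$;*

*(iii) $W\le5h/G(c)+1+T\eta$.*

*Proof.* Let $\mathcal E$ be the event that $|Z_t-EZ_t|\le h$ for all $t\le n$. By the maximal form of Hoeffding's (1963) inequality for independent summands in $[-B,B]$, it has probability at least $1-\eta$ under every profile.

Since $G\ge0$, $EZ_t$ is nondecreasing in $t$. On $\mathcal E$ we thus have $Z_t\le Z_n+2h$, so $Z_n\le2h$ implies that the level $4h$ was never exceeded. Therefore
$$P(Z_n\le2h)-\eta\le R(u)\le P(Z_n\le2h).$$
The distribution of $Z_n$ does not depend on the order of the means, which proves (i).

If $EZ_n\le h$, then on $\mathcal E$ every $Z_t$ is at most $2h$. This proves (ii).

For the poor type, $Z_t\ge tG(c)-h$ on $\mathcal E$, and this exceeds $4h$ once $t>5h/G(c)$. Off $\mathcal E$ we have $\tau\le T$. This proves (iii). $\blacksquare$

**Proof of Theorem 2(2).** We need a nonnegative $G$ that is small on $[b,\infty)$, is large at $c$, and comes from a moderately bounded $g$. We take the square of the transform of the Kaiser window (Kaiser and Schafer, 1980), and undo the noise frequency by frequency, as in Jin (2008).

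Put $A=\sqrt{L/3}$ and $\lambda=A^2/2$, and define
$$H(x)=\sum_{k\ge0}\frac{(\lambda^2-x^2)^k}{(2k+1)!},\qquad G(\theta)=H\!\Big(\frac{A(\theta-b+A)}2\Big)^{2}\ge0 .$$

*Step 1: the size of $G$.* For $x\ge\lambda$, $H(x)=\sin r/r$ with $r=\sqrt{x^2-\lambda^2}$. Hence $G\le1$ on $[b,\infty)$.

At the poor mean, $G(c)=(\sinh r/r)^2$ with $r=\frac A2\sqrt{2A\Delta-\Delta^2}$. Therefore
$$\log G(c)=\big(\sqrt2\cdot3^{-3/4}+o(1)\big)\sqrt\Delta\,L^{3/4},\qquad \sqrt2\cdot3^{-3/4}>0.62. \tag{11}$$

*Step 2: the points.* Let $Y$ be uniform on the unit sphere in $\mathbb R^3$. For real $s$, the variable $\lambda Y_1+sY_2$ is uniform on $[-\sqrt{\lambda^2+s^2},\sqrt{\lambda^2+s^2}]$. Thus
$$E\,e^{\lambda Y_1+sY_2}=\sum_{k\ge0}\frac{(\lambda^2+s^2)^k}{(2k+1)!}.$$
Both sides are entire in $s$, so $H(x)=E\,e^{\lambda Y_1+ixY_2}$.

Let $U$ be the average of two independent copies of $Y$. Squaring the last identity and taking real parts gives
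$$G(\theta)=E\big[e^{A^2U_1}\cos\big(AU_2(\theta-b+A)\big)\big].$$
Define
$$g(x)=E\big[e^{A^2(U_1+U_2^2/2)}\cos\big(AU_2(x-b+A)\big)\big].$$
Since $E\cos(\omega(t+z_1))=e^{-\omega^2/2}\cos\omega t$, we have $E\,g(\theta+z_1)=G(\theta)$.

Because $U$ lies in the unit ball, $U_1+U_2^2/2\le U_1+(1-U_1^2)/2\le1$. Hence $|g|\le e^{A^2}=n^{1/3}$.

*Step 3: conclusion.* Apply Lemma 2 with $B=n^{1/3}$ and $h=n$, so that $\eta=2\exp(-n^{1/3}/2)$. Part (i) gives the claim about rearrangements. Part (ii) gives $\rho\ge1-\eta$, since $G\le1$ on $[b,\infty)$. Part (iii) and (11) give the bound on $W$ for large $n$. $\blacksquare$

For the policy mentioned in Section 7, put $\omega=\pi/\Delta$ and take $g(x)=1-e^{\omega^2/2}\cos(\omega(x-b))$. Then $G(\theta)=1-\cos(\omega(\theta-b))\ge0$, with $G(b)=0$ and $G(c)=2$. Lemma 2 with $B=1+e^{\omega^2/2}$ and $h=2B\sqrt{nL}$ gives $\eta=2n^{-2}$ and $W=O(\sqrt{n\log n})$.

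## Appendix C: Proof of Theorem 3

Draw a random profile $v$ with independent entries. Let $v_i=q$ with probability $(1-p_i)/(1-q)$, and $v_i=1$ otherwise. Averaging over $v$, the trials are independent and trial $i$ fails with probability $1-p_i$. Hence $R(p)=E\,R(v)$.

The number $N$ of entries equal to $q$ has mean $M$, and no entry is below $q$. By (6), $R(p)\le E[S_N]+\beta$. Lemma 1 then gives $W\ge(R(p)-\beta)M$.

For the upper bound, give up at the $k$th failure, where $k=\lceil(1-q)M+\sqrt{nL}\,\rceil$. Under $p$, the number of failures in $n$ trials has mean $(1-q)M$. By Hoeffding's inequality, it reaches $k$ with probability at most $e^{-2L}=n^{-2}$. Finally, (1) with $\sigma=1-q$ gives the stated bound on $W$. $\blacksquare$
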